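# A Converse to Strassen's Inequality for the Strassen–Ottaviani Flattening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a complex $3\times n\times n$ tensor whose slices have an invertible linear combination, and let $2n+k$ be the rank of its Strassen–Ottaviani flattening. Strassen's inequality says that the border rank is at least $n+k/2$. In this paper, a converse is proved: the border rank is at most $n+\sqrt{nk}+3$, and the order $\sqrt{nk}$ is optimal whenever $2\le k\le n$. The CP rank of a generic such tensor is shown to be $n+(1+o(1))\sqrt{n(k-1)}$ for $2\le k=o(n)$, and it is located in an interval of length less than four for $2\le k\le n^{1/3}$. The same estimates hold for the smallest commuting extension of a generic pair of matrices whose commutator has rank $k$. The upper bounds come from a two-sided rational interpolation problem, and the lower bounds from the rank of a symplectic form. With larger constants, and with $n$ replaced by the maximal rank of a combination of slices, the converse extends to all real or complex tensors with three slices.

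**Key words.** Strassen–Ottaviani flattening, tensor rank, border rank, commuting extension, tensor completion

**MSC codes.** 15A69, 14N07, 15A27

## 1. Introduction.

Tensors with three slices are the natural format for color images. They are also the first format in which the canonical polyadic (CP) rank cannot be read off from the normal form of a matrix pencil. Methods for low-rank tensor completion therefore replace the CP rank by the rank of a matrix flattening. He, Hu, and Huang [10] proposed the Strassen–Ottaviani flattening [19, 20] for this purpose, because it detects CP ranks larger than the side lengths of the tensor. They justify it by two facts [10, Theorems 3.1 and 3.2]. A tensor of rank $r$ with three slices has a flattening of rank at most $2r$, and in an admissible range equality holds for a generic tensor of rank $r$.

Both facts start from a tensor of small CP rank. A completion method, however, searches among tensors of small *flattening* rank. It thus relies on an answer to the opposite question: how large can the rank of a tensor be when the rank of its flattening is given?

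For a tensor with slices $(I,A,B)$ of size $n\times n$, the flattening has rank $2n+k$, where $k$ is the rank of the commutator $[A,B]$. Strassen [20] proved that the border rank is at least $n+k/2$. This inequality has been generalized in many directions; see [14, 16] and references therein. Upper bounds are classical at the two ends of the range. For $k=0$, the border rank is $n$ by the theorem of Motzkin and Taussky [17]. For $k=n\ge2$, the generic rank is $\lceil 3n/2\rceil$ [20]. For $k=2$, the work of Barth [3] and Ottaviani [19] on vector bundles shows that Strassen's bound is not attained generically once $n\geq 6$. We are not aware of an earlier bound of the form $n+o(n)$ even in this case.

The question is closely related to the size of commuting extensions, which occur in cubature and in tensor decomposition; see [5, 7, 12, 13]. The uniqueness and algorithmic results of [13] concern three or more matrices, and extensions that attain Strassen's bound.

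In this paper, we show that the answer follows a square root law. More precisely, the contributions are the following.

- Every complex tensor $(I,A,B)$ with $\operatorname{rank}[A,B]=k$ has border rank at most $n+\sqrt{nk}+3$. Bounds of the same order hold for all real or complex tensors with three slices (Theorems 6.1 and 6.2).
- For $2\le k\le n$, the CP rank $r(n,k)$ of a generic complex tensor $(I,A,B)$ with $\operatorname{rank}[A,B]=k$ satisfies
$$\sqrt{n(k-1)}-\frac k2-1\ \le\ r(n,k)-n\ \le\ \sqrt{n(k-1)+k^2}-\frac k2+\frac94 .$$
The same bounds hold for the smallest order of a commuting extension of $(A,B)$ (Theorem 5.3).
- For $2\le k\le n$, the border rank of this generic tensor is at least $n+\frac14\sqrt{nk}$, so the converse has the optimal order. For $2\le k=o(n)$, its excess over $n$ is determined within a factor $\sqrt2+o(1)$ (Theorem 5.4).

The rest of the paper is arranged as follows. Section 2 collects notation and two tools. Section 3 reduces the flattening to a commutator and gives a normal form. The upper bound on the generic rank is proved in section 4, and the lower bounds in section 5. Arbitrary tensors are treated in section 6, and section 7 lists what remains open.

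## 2. Preliminaries.

### 2.1. Notations.

A tensor $\mathcal T\in\mathbb F^{3\times m\times n}$ is written as the triple $(X_1,X_2,X_3)$ of its slices. Its rank is the least $r$ such that $X_i=UD_iV$ for $i=1,2,3$ with diagonal $r\times r$ matrices $D_i$. Its border rank $\underline{\operatorname{rank}}(\mathcal T)$ is the least $r$ such that $\mathcal T$ is a limit of tensors of rank at most $r$. The field is $\mathbb C$ unless stated otherwise.

We write $[A,B]:=AB-BA$, and $D_{\mathbf x}$ is the diagonal matrix with diagonal $\mathbf x$. A square matrix is *nonderogatory* if it has a cyclic vector. The matrices commuting with it are then the polynomials in it. A property holds *generically* on an irreducible variety if it holds on a nonempty Zariski open subset.

We use Alder's theorem [4, Chapter 20]. Over an algebraically closed field $\mathbb K$, if $\mathcal T$ lies in the Zariski closure of the tensors of rank at most $r$, then there is a tensor $\mathcal T+O(\tau)$ of rank at most $r$ over the field $\mathbb K((\tau))$ of Laurent series.

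### 2.2. Commuting extensions.

A *commuting extension* of order $n+s$ of two $n\times n$ matrices $A,B$ is a pair of commuting matrices

$$\widetilde A=\begin{bmatrix}A&A_1\\A_2&A_3\end{bmatrix},\qquad \widetilde B=\begin{bmatrix}B&B_1\\B_2&B_3\end{bmatrix}\tag{2.1}$$

with $A_3,B_3$ of size $s\times s$. The next lemma goes back to Strassen [20]; see also [12].

**Lemma 2.1.** *Let $(X_1,X_2,X_3)\in\mathbb F^{3\times n\times n}$ have rank at most $r$, with $X_1$ invertible. For all but finitely many $\varepsilon\in\mathbb F$, the matrix $X:=X_1+\varepsilon X_2+\varepsilon^2X_3$ is invertible and $(X^{-1}X_2,X^{-1}X_3)$ has a commuting extension of order $r$.*

*Proof.* Take a shortest decomposition $X_i=UD_iV$. For all but finitely many $\varepsilon$, both $X$ and $D:=D_1+\varepsilon D_2+\varepsilon^2D_3$ are invertible. With $U':=X^{-1}UD$, we have $U'V=I$ and $X^{-1}X_i=U'D^{-1}D_iV$. Append a basis of $\ker U'$ to the columns of $V$ to get an invertible matrix $W$. The first $n$ rows of $W^{-1}$ form $U'$. Hence the matrices $W^{-1}D^{-1}D_iW$ for $i=2,3$, padded with zeros if necessary, are the required extension. ∎

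### 2.3. Differential forms.

Let $\mathbb F\supset\mathbb C$ be a field with commuting $\mathbb C$-linear derivations $\partial_1,\dots,\partial_N$. A *form* is a vector $\theta\in\mathbb F^N$, and the differential of $\varphi\in\mathbb F$ is the form $d\varphi:=(\partial_i\varphi)_i$. Matrices are differentiated entrywise. Define

$$\operatorname{rk}\theta:=\tfrac12\operatorname{rank}\,(\partial_i\theta_j-\partial_j\theta_i)_{i,j}.$$

We write $\theta\sim_M\theta'$ if $\theta-\theta'=d\varphi_0+\sum_{i\le M}\psi_i\,d\varphi_i$ for some $\varphi_i,\psi_i\in\mathbb F$. The function $\operatorname{rk}$ is subadditive, $\operatorname{rk}(d\varphi)=0$, and $\operatorname{rk}(\psi\,d\varphi)\le1$. Therefore

$$\theta\sim_M\theta'\quad\Longrightarrow\quad|\operatorname{rk}\theta-\operatorname{rk}\theta'|\le M.\tag{2.2}$$

## 3. Strassen–Ottaviani flattening.

### 3.1. Matrix representation.

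The *Strassen–Ottaviani rank* of $\mathcal T=(X_1,X_2,X_3)$ is

$$\operatorname{rank}_{\rm SO}(\mathcal T):=\operatorname{rank}\begin{bmatrix}0&X_3&-X_2\\-X_3&0&X_1\\X_2&-X_1&0\end{bmatrix}.\tag{3.1}$$

It is invariant under changes of bases in the three factors, and it is at most $2\,\underline{\operatorname{rank}}(\mathcal T)$ [19]. Let $\rho(\mathcal T)$ be the largest rank of a linear combination of the slices, and put

$$k(\mathcal T):=\operatorname{rank}_{\rm SO}(\mathcal T)-2\rho(\mathcal T).$$

Strassen's inequality then reads

$$\underline{\operatorname{rank}}(\mathcal T)\ge\rho(\mathcal T)+k(\mathcal T)/2.\tag{3.2}$$

The square case of the next lemma is [19, Lemma 3.1].

**Lemma 3.1.** *Let $\mathcal T\in\mathbb F^{3\times m\times n}$ with $\mathbb F=\mathbb R$ or $\mathbb C$, and put $\rho:=\rho(\mathcal T)$ and $k:=k(\mathcal T)$. Then $k\ge0$. In suitable bases, $\mathcal T$ is the sum of a tensor of rank at most $2k$ and a tensor $(I_\rho,A,B)$, padded with zeros, with $\operatorname{rank}[A,B]\le k$. If $\rho=m=n$, then the first summand is absent and $\operatorname{rank}[A,B]=k$.*

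*Proof.* Choose bases with $X_1=\operatorname{diag}(I_\rho,0)$, and name the blocks of $X_2,X_3$ as in (2.1). The Schur complement of the leading block of $X_1+\varepsilon X_2$ is $\varepsilon A_3+O(\varepsilon^2)$. It vanishes by the maximality of $\rho$. Hence $A_3=0$, and likewise $B_3=0$.

The two copies of $I_\rho$ in (3.1) form an invertible submatrix of order $2\rho$. Its Schur complement has rank $k$ and contains the submatrix

$$\begin{bmatrix}-[A,B]&B_1&-A_1\\-B_2&0&0\\A_2&0&0\end{bmatrix}.$$

Thus $\operatorname{rank}[A,B]\le k$ and $\operatorname{rank}\begin{bmatrix}A_1&B_1\end{bmatrix}+\operatorname{rank}\begin{bmatrix}A_2^\top&B_2^\top\end{bmatrix}\le k$. The ranks of $A_1,B_1,A_2,B_2$ therefore sum to at most $2k$. If $\rho=m=n$, the Schur complement is exactly $-[A,B]$. ∎

### 3.2. Normal form.

From here to the end of section 5, we assume $2\le k\le n$. Let

$$\mathsf C_{n,k}:=\{(A,B)\in\mathbb C^{n\times n}\times\mathbb C^{n\times n}:\operatorname{rank}[A,B]\le k\}.$$

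Let $\mathsf N$ be the set of $(\mathbf x,\mathbf y,P,Q)\in\mathbb C^n\times\mathbb C^n\times\mathbb C^{n\times k}\times\mathbb C^{k\times n}$ such that the $x_i$ are distinct and $\mathbf p_i\mathbf q_i=0$ for all $i$. Here $\mathbf p_i$ is the $i$th row of $P$ and $\mathbf q_i$ is the $i$th column of $Q$. Since $k\ge2$, the variety $\mathsf N$ is irreducible. Each of its points defines a *normal form*

$$A=D_{\mathbf x},\qquad b_{ii}=y_i,\qquad b_{ij}=-\frac{\mathbf p_i\mathbf q_j}{x_i-x_j}\quad(i\ne j),\tag{3.3}$$

which satisfies $[A,B]+PQ=0$. These are the coordinates of Gibbons and Hermsen [8]. The irreducibility below is due to Hulek [11]. We include a proof for completeness.

**Proposition 3.2.** *The conjugates of the pairs (3.3) are dense in $\mathsf C_{n,k}$. In particular, $\mathsf C_{n,k}$ is irreducible.*

*Proof.* A pair in $\mathsf C_{n,k}$ is conjugate to a normal form as soon as $A$ has distinct eigenvalues. So it suffices to show that such pairs are dense.

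Every $B$ commutes with a nonderogatory matrix $R$, obtained by adding suitable scalars to its Jordan blocks. For all but finitely many $\varepsilon$, the matrix $A+\varepsilon R$ is nonderogatory, and it has the same commutator with $B$. Hence we may restrict attention to nonderogatory $A$.

For such $A$, the equation $[A,B]+PQ=0$ is solvable in $B$ if and only if $\operatorname{tr}(QA^jP)=0$ for $0\le j<n$. The solutions form an affine bundle over the variety $\mathsf Y$ of triples $(A,P,Q)$ that satisfy these $n$ equations. Each component of $\mathsf Y$ has dimension at least $n^2+2nk-n$.

Fix $A$. The algebra $\mathbb C[A]$ has finitely many ideals. The matrices $P$ whose annihilator is a given ideal of codimension $e$ lie in a space of dimension $ke$. For each of them, the equations impose $e$ independent conditions on $Q$. So the fiber of $\mathsf Y$ over $A$ has dimension at most $\max_{e\le n}(ke+nk-e)=2nk-n$. Consequently, no component of $\mathsf Y$ lies over the hypersurface of matrices with a multiple eigenvalue. ∎

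A generic pair in $\mathsf C_{n,k}$ has a commutator of rank exactly $k$. Indeed, one may take $\mathbf p_i=\mathbf e_i^\top$ and $\mathbf q_i=\mathbf e_{i+1}$ for $i\le k$, with indices modulo $k$.

Let $r(n,k)$ and $\underline r(n,k)$ be the rank and the border rank of $(I,A,B)$ for generic $(A,B)\in\mathsf C_{n,k}$. Let $c(n,k)$ be the smallest order of a commuting extension of a generic pair. These numbers are well defined, since the conditions involved are constructible. By semicontinuity, $\underline r(n,k)$ is also the *largest* border rank on $\mathsf C_{n,k}$. We have

$$\underline r(n,k)\le r(n,k)\quad\text{and}\quad c(n,k)\le r(n,k).\tag{3.4}$$

For the second inequality, apply Lemma 2.1 to a generic $(I,A,B)$. The resulting pairs lie in $\mathsf C_{n,k}$ by the invariance of (3.1), and they tend to $(A,B)$ as $\varepsilon\to0$.

## 4. Upper bound via rational interpolation.

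In this section, we add $s$ small rank one terms to a diagonal tensor in such a way that the commutator has rank at most $k$. We then show that the resulting family is dense in $\mathsf C_{n,k}$ up to conjugation.

### 4.1. Formulation.

Put $f:=\lfloor k/2\rfloor$ and $g:=\lceil k/2\rceil$. Fix $s\ge g$ and vectors $\mathbf a,\mathbf b\in\mathbb C^s$, each with distinct entries. For $z=(x,y)$ and a block matrix $S=\left[\begin{smallmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{smallmatrix}\right]\in\mathbb C^{(s+g)\times(s+f)}$, define

$$\Delta(z):=\operatorname{diag}\Big(\frac{y-b_c}{x-a_c}\Big)_{c=1}^s,\qquad \Phi_S(z):=S_{22}+S_{21}(\Delta(z)-S_{11})^{-1}S_{12}.$$

A *configuration* consists of $S$ and, for $i=1,\dots,n$, a point $z_i=(x_i,y_i)$, a nonzero column $\xi_i\in\mathbb C^f$, and a nonzero row $\eta_i\in\mathbb C^{1\times g}$. We require the $x_i$ to be distinct and different from the $a_c$, and the matrices $\Delta(z_i)-S_{11}$ to be invertible. The configuration is *regular* if the differential of

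$$S\longmapsto\big(\Phi_S(z_i)\xi_i,\ \eta_i\Phi_S(z_i)\big)_{i=1}^n\tag{4.1}$$

has rank $n(k-1)$ at $S$. This is the largest possible value, since both members of the $i$th pair determine $\eta_i\Phi_S(z_i)\xi_i$. Prescribing the value of (4.1) is a bivariate version of two-sided tangential interpolation [2].

**Proposition 4.1.** *If a regular configuration exists, then $r(n,k)\le n+s$.*

*Proof.* For $U\in\mathbb C^{n\times s}$, $V\in\mathbb C^{s\times n}$, and small $\varepsilon$, consider

$$X_1=I+\varepsilon UV,\quad X_2=D_{\mathbf x}+\varepsilon UD_{\mathbf a}V,\quad X_3=D_{\mathbf y}+\varepsilon UD_{\mathbf b}V.\tag{4.2}$$

This tensor has rank at most $n+s$. Put

$$E_x:=D_{\mathbf x}U-UD_{\mathbf a},\quad E_y:=D_{\mathbf y}U-UD_{\mathbf b},\quad F_x:=VD_{\mathbf x}-D_{\mathbf a}V,\quad F_y:=VD_{\mathbf y}-D_{\mathbf b}V,$$

and $R:=(I+\varepsilon VU)^{-1}=I-\varepsilon VX_1^{-1}U$. From $X_2=D_{\mathbf x}X_1-\varepsilon E_xV$ and $X_3=X_1D_{\mathbf y}-\varepsilon UF_y$, we obtain

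$$X_2X_1^{-1}X_3=D_{\mathbf x}D_{\mathbf y}+\varepsilon UD_{\mathbf a}D_{\mathbf b}V-\varepsilon E_xRF_y.$$

Subtract the same identity with the two slices exchanged. For $A:=X_1^{-1}X_2$ and $B:=X_1^{-1}X_3$, this gives

$$X_1[A,B]=\varepsilon(E_yRF_x-E_xRF_y).\tag{4.3}$$

Let $\omega$ range over the configurations near a regular one $\omega_0$. Let $\Xi$ have columns $\xi_i$ and let $H$ have rows $\eta_i$. We determine $V$ and $U$ by

$$F_y=S_{11}F_x+S_{12}\Xi,\qquad E_yR=E_xRS_{11}+HS_{21}.\tag{4.4}$$

In terms of the columns $\mathbf v_i$ of $V$, the first equation reads

$$(\Delta(z_i)-S_{11})(x_iI-D_{\mathbf a})\mathbf v_i=S_{12}\xi_i,$$

so it has a unique solution. At $\varepsilon=0$, in terms of the rows $\mathbf u_i$ of $U$, the second equation is the nonsingular linear system

$$\mathbf u_i(x_iI-D_{\mathbf a})(\Delta(z_i)-S_{11})=\eta_iS_{21}.$$

By the implicit function theorem, it has a solution $U$ analytic in $(\omega,\varepsilon)$ near $(\omega_0,0)$. Substituting (4.4) into (4.3) yields $X_1[A,B]=-\varepsilon P'Q'$, where

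$$P':=\begin{bmatrix}E_xRS_{12}+HS_{22}&-H\end{bmatrix}\in\mathbb C^{n\times k},\qquad Q':=\begin{bmatrix}\Xi\\S_{21}F_x+S_{22}\Xi\end{bmatrix}\in\mathbb C^{k\times n}.$$

Since the $x_i$ are distinct, there is an analytic matrix $G(\omega,\varepsilon)$ with $G(\omega,0)=I$ such that $G^{-1}AG$ is diagonal. Let $\hat{\mathbf x}$ and $\hat{\mathbf y}$ be the diagonals of $G^{-1}AG$ and $G^{-1}BG$. Put $\hat P:=G^{-1}X_1^{-1}P'$ and $\hat Q:=Q'G$. A commutator with a diagonal matrix has zero diagonal. So $\hat P\hat Q$ has zero diagonal for $\varepsilon\ne0$, and also for $\varepsilon=0$ by continuity. We obtain an analytic family of maps

$$\Psi_\varepsilon(\omega):=(\hat{\mathbf x},\hat{\mathbf y},\hat P,\hat Q)\in\mathsf N,$$

and $(A,B)$ is conjugate to the normal form with parameters $(\hat{\mathbf x},\hat{\mathbf y},\hat P,\varepsilon\hat Q)$.

At $\varepsilon=0$, we have $(\hat x_i,\hat y_i)=z_i$ and

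$$\hat{\mathbf p}_i=\begin{bmatrix}\eta_i\Phi_S(z_i)&-\eta_i\end{bmatrix},\qquad\hat{\mathbf q}_i=\begin{bmatrix}\xi_i\\\Phi_S(z_i)\xi_i\end{bmatrix}.$$

The variety $\mathsf N$ is smooth of dimension $n(2k+1)$ at this point. The $n(k+2)$ coordinates $z_i,\xi_i,\eta_i$ occur, up to sign, among the components of $\Psi_0$. By regularity, the variation of $S$ contributes a further $n(k-1)$ to the rank of the differential. Thus $\Psi_0$ is a submersion at $\omega_0$, and so is $\Psi_\varepsilon$ for a fixed small $\varepsilon\ne0$.

Rescaling $Q$ by $\varepsilon$ is an automorphism of $\mathsf N$. Hence the tensors $(I,A,B)$ given by (3.3) have rank at most $n+s$ on a nonempty Euclidean open subset of $\mathsf N$. This subset is Zariski dense, and Proposition 3.2 completes the proof. ∎

### 4.2. Construction of a regular configuration.

We choose $S$ so that the differential of (4.1) splits into $fg$ scalar interpolation problems. The splitting is in the spirit of the induction for secant varieties in [1]. The first lemma gives the dimensions of the scalar problems. Put

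$$\pi_c(z):=\prod_{e=1}^c\frac{x-a_e}{y-b_e}\qquad(0\le c\le s).$$

**Lemma 4.2.** *The constant $1$ and the functions $\pi_c/\pi_d$ with $0\le c,d\le s$ and $c\ne d$ are linearly independent.*

*Proof.* For a nonempty interval $\mathsf E\subseteq\{1,\dots,s\}$, let $\varphi_{\mathsf E}:=\prod_{e\in\mathsf E}(x-a_e)/(y-b_e)$. The functions in question are $1$, $\varphi_{\mathsf E}$, and $1/\varphi_{\mathsf E}$. Suppose that

$$\lambda_0+\sum\lambda_{\mathsf E}\varphi_{\mathsf E}+\sum\mu_{\mathsf E}/\varphi_{\mathsf E}=0.$$

As functions of $y$, the $\varphi_{\mathsf E}$ vanish at infinity and the other terms are polynomials. Hence $\sum\lambda_{\mathsf E}\varphi_{\mathsf E}=0$.

Suppose that some $\lambda_{\mathsf E}\neq0$, and let $\ell$ be the largest length of such an interval. The coefficient of $x^\ell$ gives

$$\sum_{|\mathsf E|=\ell}\lambda_{\mathsf E}\prod_{e\in\mathsf E}(y-b_e)^{-1}=0.$$

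The leftmost interval with a nonzero coefficient produces a pole that no other term has, which is a contradiction. So all $\lambda_{\mathsf E}$ vanish. Exchanging $x$ and $y$ shows that all $\mu_{\mathsf E}$ vanish, and then $\lambda_0=0$. ∎

Write $s=ft+\gamma=gt'+\gamma'$ with $0\le\gamma<f$ and $0\le\gamma'<g$, so that $t\ge t'\ge1$. Partition $\{1,\dots,s\}$ into intervals in two ways:

- $\mathsf I_1,\dots,\mathsf I_f$, of lengths $t_j=t+\delta_j$ with $\delta_j\in\{0,1\}$;
- $\mathsf J_1,\dots,\mathsf J_g$, of lengths $t'_l=t'+\delta'_l$ with $\delta'_l\in\{0,1\}$.

Let $o_{lj}:=|\mathsf J_l\cap\mathsf I_j|$. The second lemma distributes the $n$ points among the scalar problems.

**Lemma 4.3.** *If $(s+\frac k2-\frac54)^2\ge n(k-1)+k^2$, then there are nonnegative integers $n_{lj}$ with sum $n$ such that, for all $l\le g$ and $j\le f$,*

$$\sum_{j'}n_{lj'}+\sum_{l'}n_{l'j}-n_{lj}\ \le\ (t_j+1)(t'_l+1)-o_{lj}.\tag{4.5}$$

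*Proof.* The left-hand side is nondecreasing in every entry. So it suffices to find a solution with sum $n'\ge n$.

Write $tt'+1=h(k-1)+w$ with integers $h\ge0$ and $t\le w\le t+k-2$. Put

$$u:=\Big\lfloor\frac{gw+t\gamma'-t'\gamma}{k}\Big\rfloor,\qquad v:=w-u.$$

Since $w\ge t\ge t'$, $\gamma<g$, and $\gamma'\le f$, both $u$ and $v$ are nonnegative. Moreover, $fu+t'\gamma\le gv+t\gamma'$. Hence there is a nonnegative integer matrix $(\nu_{lj})$ whose $j$th column sum equals $u+t'\delta_j$ and whose $l$th row sum is at most $v+t\delta'_l$.

Set $n_{lj}:=h+o_{lj}+\nu_{lj}$. The left-hand side of (4.5) is at most

$$h(k-1)+t_j+t'_l-o_{lj}+w+t'\delta_j+t\delta'_l\ \le\ t_jt'_l+1+t_j+t'_l-o_{lj},$$

so (4.5) holds.

It remains to estimate the sum $n'$. With $Y:=fgw+ft\gamma'+gt'\gamma$, we have

$$n'=hfg+s+fu+t'\gamma\ \ge\ hfg+s+Y/k-f.$$

Furthermore,

$$(k-1)hfg+Y=s^2-\gamma\gamma'+fg\ge s^2,\qquad Y\le gs+(k-2)(fg+s)\le k\big(fg+\tfrac32s\big).$$

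Therefore

$$\begin{aligned}(k-1)n'&\ge s^2-fg-\tfrac32s+(k-1)(s-f)\\&\ge s^2+\big(k-\tfrac52\big)s-\tfrac34k^2\ \ge\ \big(s+\tfrac k2-\tfrac54\big)^2-k^2.\end{aligned}$$

The hypothesis now gives $n'\ge n$. ∎

**Theorem 4.4.** *For $2\le k\le n$,*

$$r(n,k)\le n+\sqrt{n(k-1)+k^2}-\frac k2+\frac94.$$

*Proof.* Let $s:=\lceil\sqrt{n(k-1)+k^2}-\frac k2+\frac54\rceil$. Then $s\ge g$, and Lemma 4.3 applies. By Proposition 4.1, it suffices to construct a regular configuration.

Let $S_{11}$ be the shift $(S_{11}\mathbf w)_c=w_{c-1}$, with $w_0:=0$. Let the $j$th column of $S_{12}$ be $\mathbf e_{\min\mathsf I_j}$, let the $l$th row of $S_{21}$ be $\mathbf e_{\max\mathsf J_l}^\top$, and let $S_{22}=0$. The derivative of $\Phi_S(z)$ in a direction $\dot S$ is $L(z)\dot SM(z)$, where

$$L(z):=\begin{bmatrix}S_{21}(\Delta(z)-S_{11})^{-1}&I_g\end{bmatrix},\qquad M(z):=\begin{bmatrix}(\Delta(z)-S_{11})^{-1}S_{12}\\I_f\end{bmatrix}.$$

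The column space of $M(z)$ consists of the vectors $(\mathbf w,\boldsymbol\alpha)$ with $(\Delta(z)-S_{11})\mathbf w=S_{12}\boldsymbol\alpha$. Make the constant change of coordinates $\alpha'_j:=\alpha_j+w_{\min\mathsf I_j-1}$. The equations become $\Delta_{cc}w_c=\alpha_j'$ for $c=\min\mathsf I_j$, and $\Delta_{cc}w_c=w_{c-1}$ for all other $c$. Since $\Delta_{cc}\pi_c=\pi_{c-1}$, the column space has a basis $\mathbf m_1(z),\dots,\mathbf m_f(z)$ with disjoint supports in the new coordinates. The nonzero entries of $\mathbf m_j$ are the $\pi_c$ with $\min\mathsf I_j-1\le c\le\max\mathsf I_j$.

Similarly, the row space of $L(z)$ consists of the rows $(\mathbf u,\boldsymbol\beta)$ with $\mathbf u(\Delta(z)-S_{11})=\boldsymbol\beta S_{21}$. Put $\beta_l':=\beta_l+u_{\max\mathsf J_l+1}$, with $u_{s+1}:=0$. In these coordinates the row space has a basis $\boldsymbol\ell_1(z),\dots,\boldsymbol\ell_g(z)$ with disjoint supports. The nonzero entries of $\boldsymbol\ell_l$ are the $1/\pi_d$ with $\min\mathsf J_l-1\le d\le\max\mathsf J_l$.

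Consequently, as $\dot S$ varies, the $fg$ functions

$$\psi_{lj}(z):=\boldsymbol\ell_l(z)\,\dot S\,\mathbf m_j(z)$$

range independently over the spaces $\mathsf F_{lj}:=\operatorname{span}\{\pi_c/\pi_d\}$, with $c$ and $d$ in the two ranges above. At most $o_{lj}+1$ of the pairs $(c,d)$ have $c=d$. By Lemma 4.2,

$$\dim\mathsf F_{lj}\ge(t_j+1)(t'_l+1)-o_{lj}.$$

Take $n_{lj}$ from Lemma 4.3 and generic points $z_1,\dots,z_n$. Assign the type $(l,j)$ to $n_{lj}$ of them. For $z_i$ of type $(l,j)$, choose $\xi_i$ and $\eta_i$ with $M(z_i)\xi_i=\mathbf m_j(z_i)$ and $\eta_iL(z_i)=\boldsymbol\ell_l(z_i)$. Up to invertible linear maps, the $i$th component of the differential of (4.1) then consists of the $j$th column and the $l$th row of the matrix $(\psi_{l'j'}(z_i))$. These make up $k-1$ entries.

Thus $\psi_{lj}$ is evaluated at as many points as the left-hand side of (4.5), which is at most $\dim\mathsf F_{lj}$. Evaluations at that many generic points are linearly independent on $\mathsf F_{lj}$. Hence all $n(k-1)$ functionals are independent, and the configuration is regular. ∎

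## 5. Lower bounds via a symplectic form.

The solutions of $[A,B]+PQ=0$, taken up to conjugation, carry a well-known symplectic form; see [8, 18]. We compute its rank in two ways, first from the normal form and then from a commuting extension.

Let $\mathbb K$ be the algebraic closure of the field of rational functions over $\mathbb C$ in the $2nk$ variables $x_i,y_i,p_{ij},q_{ji}$, where $1\le i\le n$ and $2\le j\le k$. The partial derivatives extend uniquely to commuting derivations of $\mathbb K$. Put

$$p_{i1}:=1,\qquad q_{1i}:=-\sum_{j\ge2}p_{ij}q_{ji}.$$

Then (3.3) defines a pair $(A,B)$ over $\mathbb K$, which we call the *universal pair*. The matrix $P$ has rank $k$, and

$$\theta:=\operatorname{tr}(B\,dA)+\operatorname{tr}(Q\,dP)=\sum_iy_i\,dx_i+\sum_i\sum_{j\ge2}q_{ji}\,dp_{ij}.$$

It follows that

$$\operatorname{rk}\theta=nk.\tag{5.1}$$

### 5.1. Two comparisons.

In this subsection, $\mathbb F$ is any field as in section 2.3.

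**Lemma 5.1.** *If a pair $(A,B)$ of $n\times n$ matrices has a commuting extension of order $n+s$ over $\mathbb F$, then there are $\widetilde P\in\mathbb F^{n\times2s}$ and $\widetilde Q\in\mathbb F^{2s\times n}$ with*

$$[A,B]+\widetilde P\widetilde Q=0\quad\text{and}\quad\operatorname{tr}(B\,dA)+\operatorname{tr}(\widetilde Q\,d\widetilde P)\sim_{n+2s}0.$$

*Proof.* Conjugating (2.1) by a matrix $\operatorname{diag}(I,W)$, we may assume that $A_3$ is in rational canonical form. It then has at most $s$ entries other than $0$ and $1$. So $\operatorname{tr}(B_3\,dA_3)\sim_s0$.

Write $\widetilde A=GCG^{-1}$ with $C$ in rational canonical form, and put $B':=G^{-1}\widetilde BG$. Since $[C,B']=0$,

$$\operatorname{tr}(\widetilde B\,d\widetilde A)=\operatorname{tr}(B'\,dC)+\operatorname{tr}\big(G^{-1}dG\,[C,B']\big)=\operatorname{tr}(B'\,dC)\sim_{n+s}0.$$

Let $\widetilde P:=\begin{bmatrix}A_1&B_1\end{bmatrix}$ and $\widetilde Q:=\left[\begin{smallmatrix}B_2\\-A_2\end{smallmatrix}\right]$. The leading block of $[\widetilde A,\widetilde B]=0$ is the first assertion. The second follows from

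$$\operatorname{tr}(B\,dA)+\operatorname{tr}(\widetilde Q\,d\widetilde P)=\operatorname{tr}(\widetilde B\,d\widetilde A)-\operatorname{tr}(B_3\,dA_3)-d\operatorname{tr}(B_1A_2).\qquad∎$$

**Lemma 5.2.** *Let $P\in\mathbb F^{n\times k}$ have rank $k$. Suppose that $\widetilde P\widetilde Q=PQ$, where $\widetilde Q\in\mathbb F^{2s\times n}$ has rank $\beta$. Then*

$$\operatorname{tr}(\widetilde Q\,d\widetilde P)\sim_{\beta(2s+k-\beta)}\operatorname{tr}(Q\,dP).$$

*Proof.* Write $\widetilde Q=VQ'$, where $V\in\mathbb F^{2s\times\beta}$ has $\beta$ rows that form an identity matrix. The column space of $\widetilde PV$ equals that of $PQ$. So $\widetilde PV=P\Pi$ for some $\Pi\in\mathbb F^{k\times\beta}$. As $P$ is injective, $\Pi Q'=Q$. Differentiating $\widetilde PV=P\Pi$ gives

$$\operatorname{tr}(\widetilde Q\,d\widetilde P)=\operatorname{tr}\big(Q'(d\widetilde P)V\big)=\operatorname{tr}(Q\,dP)+\operatorname{tr}(Q'P\,d\Pi)-\operatorname{tr}(Q'\widetilde P\,dV).$$

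The matrix $\Pi$ has $k\beta$ entries, and $V$ has at most $\beta(2s-\beta)$ nonconstant entries. ∎

### 5.2. Generic rank.

**Theorem 5.3.** *For $2\le k\le n$,*

$$\sqrt{n(k-1)}-\frac k2-1\ \le\ c(n,k)-n\ \le\ r(n,k)-n\ \le\ \sqrt{n(k-1)+k^2}-\frac k2+\frac94.$$

*In particular, both $c(n,k)$ and $r(n,k)$ equal $n+(1+o(1))\sqrt{n(k-1)}$ as $k/n\to0$. If $k\le n^{1/3}$, the two outer bounds differ by less than $4$.*

*Proof.* By (3.4) and Theorem 4.4, only the first inequality needs a proof. Let $s:=c(n,k)-n$.

Conjugation by a diagonal matrix brings a generic normal form to one with all $p_{i1}=1$. By Proposition 3.2, the equations for a commuting extension of order $n+s$ of the universal pair are therefore solvable for a Zariski dense set of complex values of the $2nk$ variables. By the Nullstellensatz, they are solvable over $\mathbb K$.

Apply Lemmas 5.1 and 5.2 over $\mathbb K$, and note that $\beta(2s+k-\beta)\le(s+k/2)^2$. By (2.2) and (5.1),

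$$nk\le n+2s+(s+k/2)^2\le n+(s+k/2+1)^2.$$

This is the first inequality.

The outer bounds differ by at most

$$\frac{k^2}{2\sqrt{n(k-1)}}+\frac{13}4\le\sqrt{\frac{k^3}{2n}}+\frac{13}4,$$

which gives the last two statements. ∎

### 5.3. Border rank.

Along an approximating family, the blocks of a commuting extension may diverge. We control the divergence by a triangular change of basis.

**Theorem 5.4.** *For $2\le k\le n$,*

$$\underline r(n,k)-n\ \ge\ \max\Big\{\sqrt{\frac{n(k-1)}2}-\frac k2-\frac14,\ \ \frac{\sqrt{nk}}4\Big\}.$$

*Proof.* Let $s:=\underline r(n,k)-n$, and let $(A,B)$ be the universal pair. Every equation for border rank at most $n+s$ vanishes at all complex specializations of $(I,A,B)$, and hence at $(I,A,B)$ itself. By Alder's theorem, there is a tensor $(I,A,B)+O(\tau)$ of rank at most $n+s$ over $\mathbb F:=\mathbb K((\tau))$. Apply Lemma 2.1 with $\varepsilon$ a suitable complex multiple of $\tau$. We get matrices

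$$A(\tau)=A+O(\tau),\qquad B(\tau)=B+O(\tau)$$

that have a commuting extension of order $n+s$ over $\mathbb F$.

Extend the derivations to $\mathbb F$ coefficientwise, so that $d\tau=0$. Let $\widetilde P,\widetilde Q$ be given by Lemma 5.1 for the pair $(A(\tau),B(\tau))$. Then $\widetilde P\widetilde Q=PQ+O(\tau)$.

Let $\mathcal O:=\mathbb K[[\tau]]$. Choose $G\in\mathrm{GL}_{2s}(\mathbb F)$ with $\widetilde PG=\begin{bmatrix}P_1&0\end{bmatrix}$, where the columns of $P_1$ form an $\mathcal O$-basis of $\operatorname{im}\widetilde P\cap\mathcal O^n$. This submodule is a direct summand of $\mathcal O^n$, so $P_1$ has a left inverse over $\mathcal O$. Write $G^{-1}\widetilde Q=\left[\begin{smallmatrix}Q_1\\Q_2\end{smallmatrix}\right]$ accordingly. From $P_1Q_1=PQ+O(\tau)$, we see that $Q_1$ has entries in $\mathcal O$ and that $\operatorname{rank}Q_1(0)\le k$. After dividing the columns of $G$ in the second block by a high power of $\tau$, we also have $Q_2=O(\tau)$. Thus

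$$\hat P:=\widetilde PG\ \text{ and }\ \hat Q:=G^{-1}\widetilde Q\ \text{ have entries in }\mathcal O,\qquad\operatorname{rank}\hat Q(0)\le k.\tag{5.2}$$

Property (5.2) is preserved when $G$ is multiplied on the right by an element of $\mathrm{GL}_{2s}(\mathcal O)$. By column operations over $\mathcal O$, we may therefore assume that $G$ is triangular with powers of $\tau$ on its diagonal. At most $s(2s-1)$ of its entries then have a nonzero differential. Since

$$\operatorname{tr}(\hat Q\,d\hat P)=\operatorname{tr}(\widetilde Q\,d\widetilde P)+\operatorname{tr}(\hat Q\widetilde P\,dG),$$

the form $\hat\theta:=\operatorname{tr}(B(\tau)\,dA(\tau))+\operatorname{tr}(\hat Q\,d\hat P)$ satisfies

$$\operatorname{rk}\hat\theta\le n+2s+s(2s-1).$$

The coefficients of $\hat\theta$ lie in $\mathcal O$. Setting $\tau=0$ commutes with the derivations and cannot increase the rank of a matrix. So the same bound holds for $\hat\theta(0)$.

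Finally, apply Lemma 5.2 over $\mathbb K$ to $\hat P(0)\hat Q(0)=PQ$. Here $\beta\le\min\{k,2s\}$, so $\beta(2s+k-\beta)\le2sk$. Hence $\theta\sim_{2sk}\hat\theta(0)$, and (5.1) gives

$$n(k-1)\le2s^2+(2k+1)s.\tag{5.3}$$

The right-hand side is at most $2(s+\frac k2+\frac14)^2$, which yields the first bound. By (3.2), we have $k\le2s$, so the right-hand side is also at most $7s^2$. Since $n(k-1)\ge nk/2$, the second bound follows. ∎

## 6. The converse for arbitrary tensors.

### 6.1. Complex tensors.

**Theorem 6.1.** *Let $\mathcal T\in\mathbb C^{3\times m\times n}$, $\rho:=\rho(\mathcal T)$, and $k:=k(\mathcal T)$. Then*

$$\rho+\frac k2\le\underline{\operatorname{rank}}(\mathcal T)\le\rho+\sqrt{\rho k}+2k+3.$$

*If $\rho=m=n$, then*

$$n+\frac k2\le\underline{\operatorname{rank}}(\mathcal T)\le n+\sqrt{nk}+3.\tag{6.1}$$

*For all $2\le k\le n$, there is a tensor with $\rho=m=n$ and $k(\mathcal T)=k$ whose border rank is at least $n+\frac14\sqrt{nk}$.*

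*Proof.* The two lower bounds are (3.2). For (6.1), we may assume by Lemma 3.1 that $\mathcal T=(I,A,B)$ with $\operatorname{rank}[A,B]=k$.

If $k=0$, the pair is a limit of simultaneously diagonalizable pairs [17], so the border rank is $n$.

If $k=1$, then $n\ge2$ and the pair lies in $\mathsf C_{n,2}$. By (3.4) and Theorem 4.4, the border rank is at most $n+\sqrt{n+4}+\frac54\le n+\sqrt n+3$.

If $k\ge2$, use (3.4) and Theorem 4.4 together with $n(k-1)+k^2\le(\sqrt{nk}+k/2)^2$, which holds because $k\le n$.

The general upper bound follows from (6.1) and Lemma 3.1. The last assertion is Theorem 5.4. ∎

This has a direct meaning for completion. Suppose that a $3\times n\times n$ tensor of rank at most $n+e$ is partially observed. Let $\mathcal X$ be a completion of least Strassen–Ottaviani rank, and assume that $\rho(\mathcal X)=n$. Then $k(\mathcal X)\le2e$, so $\mathcal X$ has complex border rank at most $n+\sqrt{2ne}+3$, whatever the sampling pattern.

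Border rank cannot be replaced by rank in Theorem 6.1. If $A$ consists of $n/2$ nilpotent Jordan blocks of order two, then $(I,A,0)$ has $k=0$ and rank $3n/2$ [4, Chapter 19]. The number of slices also matters. For large $n$, there are commuting matrices $A,B,C$ for which $(I,A,B,C)$ has border rank greater than $n$ [9, 15].

### 6.2. Real tensors.

A Euclidean open subset of a real variety need not be dense in the Euclidean topology, so section 4 does not bound the real border rank. A separate argument gives the same order. It compares two pairs of matrices on a rectangle of monomials; for related arguments in the rank metric, see [6].

**Theorem 6.2.** *Let $\mathcal T\in\mathbb R^{3\times m\times n}$, $\rho:=\rho(\mathcal T)$, and $k:=k(\mathcal T)$. Then $\mathcal T$ is a limit of real tensors of real rank at most*

$$\rho+\sqrt{8\rho(k+1)}+4k+2.$$

*Proof.* Put $\kappa:=k+1$. By Lemma 3.1, it suffices to prove the bound $n+\sqrt{8n\kappa}+2\kappa$ for a real tensor $(I_n,A,B)$ with $\operatorname{rank}[A,B]\le k$. As in Proposition 3.2, now with the real Jordan form, we may assume that $A$ has a real cyclic vector $\mathbf v$. Write $[A,B]+PQ=0$, where $P\in\mathbb R^{n\times\kappa}$ has first column $\mathbf v$ and the first row of $Q$ is zero.

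Let $\mathsf U$ be the set of all real solutions $(A,B,P,Q)$ of this equation in which the first column $\mathbf v$ of $P$ is cyclic for $A$. The conditions $\operatorname{tr}(QA^jP)=0$ for $0\le j<n$ determine the first row of $Q$ from $A$, $P$, and the other rows of $Q$. The matrix $B$ is then determined by $B\mathbf v$, which can be chosen freely. So $\mathsf U$ is parametrized, by rational functions without poles, by a Zariski open subset of a real vector space.

Let $t:=\lceil\sqrt{n/(2\kappa)}\rceil$. Order the triples $(j,i,l)$ with $j\ge0$, $0\le i<t$, and $1\le l\le\kappa$ lexicographically, and let $\mathsf M$ consist of the first $n$ of them. Consider the condition that

$$A^iB^jP\mathbf e_l,\qquad(j,i,l)\in\mathsf M,\tag{6.2}$$

is a basis of $\mathbb R^n$. The monomials $x^iy^jp_l$ are linearly independent functions on $\mathbb R^{2+\kappa}$. Hence the condition holds at some point $(A_0,B_0,P_0,0)\in\mathsf U$ with diagonal $A_0$ and $B_0$. It therefore holds on a dense subset of $\mathsf U$, and we may assume that it holds for the given pair. After a change of basis for $(A_0,B_0,P_0)$, the two bases (6.2) coincide.

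The matrix $A-A_0$ annihilates the basis vector with index $(j,i,l)$ whenever $(j,i+1,l)\in\mathsf M$. There is at most one exception for each $(j,l)$. So

$$\operatorname{rank}(A-A_0)\le\kappa\lceil n/(\kappa t)\rceil\le n/t+\kappa.$$

If $(j+1,i,l)\in\mathsf M$, then $B-B_0$ maps this basis vector to

$$[B,A^i]B^jP\mathbf e_l=\sum_{c<i}A^cPQA^{i-1-c}B^jP\mathbf e_l.$$

This vector lies in the span of the columns of $P,AP,\dots,A^{t-2}P$. There is at most one exception for each $(i,l)$. So $\operatorname{rank}(B-B_0)\le\kappa(t-1)+\kappa t$.

The tensor $(I,A_0,B_0)$ has real rank $n$. Thus $(I,A,B)$ has real rank at most

$$n+n/t+2\kappa t\le n+\sqrt{8n\kappa}+2\kappa.\qquad∎$$

Real points are Zariski dense in $\mathsf N$. Hence the tensors in the last assertion of Theorem 6.1 can be chosen real, and the order $\sqrt{nk}$ is also optimal over $\mathbb R$ for $2\le k\le n$.

## 7. Conclusions.

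For a $3\times n\times n$ tensor with an invertible combination of slices, a Strassen–Ottaviani rank of $2n+k$ forces a border rank of $n+O(\sqrt{nk})$ over $\mathbb C$. For $2\le k\le n$, no smaller order is possible. A flattening rank of $2n+o(n)$ therefore certifies a border rank of $n+o(n)$. On the other hand, the flattening can greatly underestimate the excess over $n$. A generic tensor of this kind with flattening rank $2n+2$ has CP rank $n+\sqrt n+O(1)$, whereas Strassen's inequality gives only $n+1$.

Three questions are not settled here. First, for $2\le k=o(n)$, the ratio $(\underline r(n,k)-n)/\sqrt{n(k-1)}$ is only shown to lie asymptotically between $1/\sqrt2$ and $1$. Second, when $k$ is proportional to $n$, the two bounds in Theorem 5.3 differ by a multiple of $n$. We expect the lower one to be correct up to an additive constant, as it is for $k=n$. Third, the decompositions of section 4 are obtained from a dominance argument, and an efficient algorithm for computing them would be useful.

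## REFERENCES

[1] H. Abo, G. Ottaviani, and C. Peterson, *Induction for secant varieties of Segre varieties*, Trans. Amer. Math. Soc., 361 (2009), pp. 767–792.

[2] J. A. Ball, I. Gohberg, and L. Rodman, *Interpolation of Rational Matrix Functions*, Birkhäuser, Basel, 1990.

[3] W. Barth, *Moduli of vector bundles on the projective plane*, Invent. Math., 42 (1977), pp. 63–91.

[4] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, Berlin, 1997.

[5] I. Degani, J. Schiff, and D. J. Tannor, *Commuting extensions and cubature formulae*, Numer. Math., 101 (2005), pp. 479–500.

[6] G. Elek and Ł. Grabowski, *Almost commuting matrices with respect to the rank metric*, Groups Geom. Dyn., 15 (2021), pp. 1059–1083.

[7] S. Ganesh, P. Koiran, and R. Oliveira, *Polynomial Bounds on Degeneration Order from Commutativity Properties of Tensor Slices*, preprint, arXiv:2608.10179, 2026.

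[8] J. Gibbons and T. Hermsen, *A generalisation of the Calogero–Moser system*, Phys. D, 11 (1984), pp. 337–348.

[9] R. M. Guralnick, *A note on commuting pairs of matrices*, Linear Multilinear Algebra, 31 (1992), pp. 71–75.

[10] T. He, S. Hu, and Z.-H. Huang, *A low-rank tensor completion method via Strassen–Ottaviani flattening*, SIAM J. Imaging Sci., 17 (2024), pp. 2242–2276.

[11] K. Hulek, *A remark on certain matrix varieties*, Linear Algebra Appl., 36 (1981), pp. 169–172.

[12] P. Koiran, *On Tensor Rank and Commuting Matrices*, preprint, arXiv:2006.02374, 2020.

[13] P. Koiran, *On the Uniqueness and Computation of Commuting Extensions*, preprint, arXiv:2401.01302, 2024.

[14] J. M. Landsberg and L. Manivel, *Generalizations of Strassen's equations for secant varieties of Segre varieties*, Comm. Algebra, 36 (2008), pp. 405–422.

[15] J. M. Landsberg and M. Michałek, *Abelian tensors*, J. Math. Pures Appl., 108 (2017), pp. 333–371.

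[16] J. M. Landsberg and G. Ottaviani, *New lower bounds for the border rank of matrix multiplication*, Theory Comput., 11 (2015), pp. 285–298.

[17] T. S. Motzkin and O. Taussky, *Pairs of matrices with property L. II*, Trans. Amer. Math. Soc., 80 (1955), pp. 387–401.

[18] H. Nakajima, *Lectures on Hilbert Schemes of Points on Surfaces*, American Mathematical Society, Providence, RI, 1999.

[19] G. Ottaviani, *Symplectic bundles on the plane, secant varieties and Lüroth quartics revisited*, in Vector Bundles and Low Codimensional Subvarieties, Quad. Mat. 21, Aracne, Rome, 2007, pp. 315–352.

[20] V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl., 52/53 (1983), pp. 645–685.
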